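# A UNIVERSAL SCATTERER FOR FINITE FAR-FIELD DATA AND A COUNTEREXAMPLE TO THE BERNSTEIN-VON MISES THEOREM WITHOUT A PRIORI BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the a priori bounds on the refractive index can be removed from the Bernstein-von Mises theorem for inverse scattering by a piecewise constant medium. In three dimensions they cannot, even for two pieces separated by a known smooth surface. Given a wave number and countably many incident and observation directions, we construct a smooth homogeneous body with the following property. When only its real refractive index is varied, its far-field data on each finite subset of these directions come arbitrarily close to those of every passive medium. Countably many prescribed, strictly passive data sets can be attained exactly. For the resulting two-piece model on the unbounded space of absorbing indices, the Bernstein-von Mises theorem fails on a dense set of true parameters, for every number of directions and every prior with a continuous positive density.

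## 1. Introduction

In this paper, we study the role of a priori bounds in the Bayesian recovery of a piecewise constant refractive index. Fix $k>0$. A *passive medium* is a compactly supported $q\in L^\infty(\mathbb R^3)$ with $\operatorname{Im}q\ge0$. For $d\in\mathbb S^2$, the total field and the far-field pattern $u_q^\infty$ are given by the radiating solution of
$$\Delta u+k^2(1+q)u=0,\qquad u=e^{ikx\cdot d}+\frac{e^{ik|x|}}{|x|}u_q^\infty(\hat x,d)+O(|x|^{-2}),\quad \hat x=\frac x{|x|},$$
see [CK19]. Suppose that $q$ is constant on each piece of a known partition of a ball $B$. We observe noisy samples of $u_q^\infty(\hat x_j,d_l)$, $j,l\le S$, where $\{\hat x_j\}$ and $\{d_l\}$ are dense sequences of directions.

Assume first that the values of $q$ lie in a compact box $\Theta$ of absorbing indices. Lipschitz stability was then proved for full data in [Bou13] and for large finite $S$ in [AS22]. Building on these results and on Bohr's work on the Calderón problem [Boh22], Furuya and Wang [FW] proved a Bernstein-von Mises (BvM) theorem for all large $S$. It holds for every partition, every pair of dense sequences and every prior with a continuous positive density on $\Theta$. In their simulations they omit the restriction to $\Theta$ and report that this does no harm [FW, Section 6.1]. Is the box needed in the theorem? Since the full far-field pattern determines every bounded $q$, one might expect that it is enough to let $S$ depend on the true parameter.

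We show that this is false, and the reason is a universality phenomenon. For any given sequences of directions there is a smooth domain $\Omega$, as close as we wish to a convex one, such that for every $S$ the curve
$$(0,\infty)\ni t\longmapsto\big(u^\infty_{t1_\Omega}(\hat x_j,d_l)\big)_{j,l\le S}\tag{1.1}$$
accumulates at the data of every passive medium. If no two of the directions are equal or opposite, it is dense in $\mathbb C^{S\times S}$. The curve can even be made to pass through countably many prescribed strictly passive data sets. Such exact coincidences make the posterior inconsistent for every prior with a continuous positive density.

Several related results are known. Alberti, Poletti, Sanna and Santacesaria [APSS26], extending [Son02], showed that $2K+1$ random pairs of directions almost surely identify a $K$-dimensional analytic family of media, without compactness. There the directions are drawn after the family is fixed. Our result shows that an initial segment of an arbitrary dense sequence cannot replace them. Ramm [Ram06] approximated an arbitrary far-field pattern for one incident wave, and Bonnet-Ben Dhia, Chesnel and Nazarov [BCN15] constructed media that are invisible in finitely many directions. In both works a variable coefficient is designed for the target. Wu and Yang [WY26] found two homogeneous convex bodies of large index with the same far-field pattern for one plane wave. In (1.1), one shape serves for all targets and all $S$, and only one real number varies.

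The proof uses whispering gallery modes, for which we refer to [PV99, Cap12]. We borrow several ideas. From optics we take bottle resonators [Sum04] and the tuning of one mode by a grating [LRJL14]. We use active exterior cloaking [GMO09] in the form of a quantitative Runge approximation as in [RS19]. We also use an elementary version of the fact that resolvents are polynomially bounded for most parameters [LSW21, SWZ24]. Finally, we preserve exact identities by transversality, as in [CdV87].

The paper is arranged as follows. Section 2 states the results, and Section 3 derives the universality and the statistical statements from the main theorem. Section 4 develops the analytic tools, and Section 5 proves the main theorem. A spectral lemma is proved in Appendix A.

## 2. General framework and main results

Let $\Omega_*\Subset B$ be a smooth domain which contains a cylindrical section. By this we mean that, in some cylindrical coordinates $(r,\varphi,z)$,
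$$\Omega_*\cap\{|z|<2z_*\}=\{r<r_*,\ |z|<2z_*\}\quad\text{for some }r_*,z_*>0.$$
For example, $\Omega_*$ may be convex and arbitrarily $C^1$-close to a ball. For small $\rho\in C(\partial\Omega_*)$, let $\Omega_\rho$ be obtained by moving $\partial\Omega_*$ a distance $\rho$ along the outer normal. Given $\Omega=\Omega_\rho$, we put
$$q_\theta=q_11_\Omega+q_21_{B\setminus\Omega},\qquad\theta=(q_1,q_2)\in\Theta_\infty:=\{\theta\in\mathbb C^2:\operatorname{Im}q_1>0,\ \operatorname{Im}q_2>0\}.$$
Thus $\Theta_\infty$ is the union of all the boxes allowed in [FW] for this partition.

For a finite set $\mathcal D=-\mathcal D\subset\mathbb S^2$, define the far-field matrix
$$\mathsf A_{\mathcal D}(q)=\Big(\frac k{4\pi}u_q^\infty(\hat x,d)\Big)_{\hat x,d\in\mathcal D}.$$

**Definition 2.1.** A matrix $T$ indexed by $\mathcal D$ is *reciprocal* if $T(\hat x,d)=T(-d,-\hat x)$. It is *admissible* if, in addition, $(T-T^*)/2i$ is positive definite.

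By reciprocity and the optical theorem (4.1), the far-field matrix of every passive medium is a limit of admissible matrices, and $\mathsf A_{\mathcal D}(q_\theta)$ is admissible for $\theta\in\Theta_\infty$. Our main theorem says that any countable list of admissible matrices can be realized by a single homogeneous body.

**Theorem 2.2.** *For each $n\in\mathbb N$, let a finite set $\mathcal D_n=-\mathcal D_n\subset\mathbb S^2$ be given, together with either an admissible matrix $T_n$ or a parameter $\theta_n\in\Theta_\infty$. Then every neighborhood of $0$ in $C^\infty(\partial\Omega_*)$ contains a function $\rho$ with the following property. There are real numbers $t_n\to\infty$ and $0\le\eta_n\to0$ such that, with $\Omega=\Omega_\rho$,*
$$\mathsf A_{\mathcal D_n}(t_n1_\Omega+i\eta_n1_B)=T_n,\quad\text{respectively}\quad\mathsf A_{\mathcal D_n}(t_n1_\Omega+i\eta_n1_B)=\mathsf A_{\mathcal D_n}(q_{\theta_n}),$$
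*for all $n$. For each $n$ one may prescribe in advance whether $\eta_n=0$ or $\eta_n>0$.*

Now fix dense sequences $\{\hat x_j\}$ and $\{d_l\}$, and write $\mathsf U_S(q)=(u_q^\infty(\hat x_j,d_l))_{j,l\le S}$. Fix also a countable set $\Theta_0\subset\Theta_\infty$, which may be dense.

**Theorem 2.3.** *There is a domain $\Omega$, arbitrarily $C^\infty$-close to $\Omega_*$, such that the following statements hold for every $S$.*

(a) *For every passive medium $q$, the matrix $\mathsf U_S(q)$ is a limit point of $\mathsf U_S(t1_\Omega)$ as $t\to+\infty$. If no two of $\hat x_1,\dots,\hat x_S,d_1,\dots,d_S$ are equal or opposite, every matrix in $\mathbb C^{S\times S}$ is such a limit point.*

(b) *For every $\theta_0\in\Theta_0$, the set $\{\theta\in\Theta_\infty:\mathsf U_S(q_\theta)=\mathsf U_S(q_{\theta_0})\}$ is unbounded.*

We use the statistical model of [FW]. The data $Z_N=\{(Y_i,X_i)\}_{i\le N}$ have law $P_\theta^N$ and satisfy
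$$Y_i=G_\theta(X_i)+\varepsilon_i .$$
Here the $X_i$ are uniform on a finite set, the $\varepsilon_i$ are standard normal, and all are independent. The vector $G_\theta(X_i)$ consists of the real and imaginary parts of a random row of $\mathsf U_S(q_\theta)$ (scheme (I)) or of a random entry (scheme (II)). The information matrix $\mathbb N_\theta$ is invertible exactly when $\theta\mapsto G_\theta$ has injective derivative. For fixed $\theta$ this holds for all large $S$ [FW, Theorem 2.3].

Let $\Pi$ be a probability measure with a continuous positive density on $\Theta_\infty$. The BvM theorem at $\theta_0$ asserts that the posterior $\Pi(\cdot|Z_N)$ is asymptotically normal, with covariance $\mathbb N_{\theta_0}^{-1}/N$ and center $\theta_0+O_P(N^{-1/2})$.

**Theorem 2.4.** *Let $\Omega$ be as in Theorem 2.3. Take any $S$ and either observation scheme.*

(a) *For every such prior and every $\theta_0\in\Theta_0$, the BvM theorem fails. More precisely, either $\mathbb N_{\theta_0}$ is singular, or there is $\epsilon>0$ with*
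$$\lim_{c\downarrow0}\ \liminf_{N\to\infty}P^N_{\theta_0}\big(\Pi(|\theta-\theta_0|\ge\epsilon\,|\,Z_N)\ge c\big)=1.$$

(b) *Let $C_N$ be a confidence set with coverage at least $1-\alpha$ at all points of $\Theta_\infty$. Then $C_N$ is unbounded with probability at least $1-\alpha$ under every $\theta_0\in\Theta_\infty$.*

**Remark 2.5.** The domain $\Omega$ depends on $k$ and on the directions. We do not claim approximation uniformly on $\mathbb S^2\times\mathbb S^2$, and the construction is three-dimensional. The imitating media have large real part and small absorption. We do not decide whether a positive lower bound on the absorption alone restores the BvM theorem.

## 3. Consequences of Theorem 2.2

The proof of Theorem 2.2 is deferred to Section 5. Here we deduce the other two theorems from it.

*Proof of Theorem 2.3.* Let $\mathcal D^S=\{\pm\hat x_j,\pm d_l:j,l\le S\}$. We apply Theorem 2.2 to a list in which each of the following items occurs infinitely often, for every $S$:

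- the pair $(\mathcal D^S,T)$ with $\eta=0$, for $T$ in a countable dense set of admissible matrices;
- the pair $(\mathcal D^S,\theta_0)$ with $\eta>0$, for $\theta_0\in\Theta_0$.

This gives the first part of (a). It also gives (b), since $t1_\Omega+i\eta1_B=q_\theta$ for $\theta=(t+i\eta,i\eta)$.

If no two directions are equal or opposite, the positions $(\hat x_j,d_l)$ are off the diagonal and are not linked by reciprocity. Any values at these positions therefore extend to a reciprocal matrix. Adding $ic$ times the identity, with $c$ large, makes it admissible. □

The density in (a) is not confined to the chosen directions. Given an open ball in $\mathbb C^{S\times S}$ and $t_0\in\mathbb N$, consider the designs in $(\mathbb S^2)^{2S}$ for which (1.1) meets that ball at some $t>t_0$. They form an open set, which is dense by (a). Hence, for the same $\Omega$, the curve (1.1) is dense in $\mathbb C^{S\times S}$ for a residual set of designs.

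*Proof of Theorem 2.4.* (a) Suppose that $\mathbb N_{\theta_0}$ is invertible, and put $\delta_\theta=G_\theta-G_{\theta_0}$. Choose $\theta'\ne\theta_0$ in $\Theta_\infty$ with $\delta_{\theta'}=0$. There are disjoint balls $O,O'\Subset\Theta_\infty$ centered at $\theta_0,\theta'$ such that
$$|\delta_\theta|\ge c|\theta-\theta_0|\ \text{ on }O,\qquad|\delta_\theta|\le C|\theta-\theta'|\ \text{ on }O'.$$
Let $N_x$ be the number of $i$ with $X_i=x$. With probability tending to one, $N_x\ge cN$ for all $x$. The log-likelihood ratio is
$$\ell_N(\theta)-\ell_N(\theta_0)=\sum_x\Big(\sqrt{N_x}\,\xi_x\cdot\delta_\theta(x)-\tfrac12N_x|\delta_\theta(x)|^2\Big),$$
where $\xi$ is a standard normal vector of fixed dimension. It lies between $-N|\delta_\theta|^2-|\xi|^2$ and $-cN|\delta_\theta|^2/4+|\xi|^2$. Integrating over $O'$ and $O$ gives
$$\Pi(O'|Z_N)\ge c'e^{-2|\xi|^2}\,\Pi(O|Z_N),$$
and the claim follows.

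(b) By Theorem 2.3(a) and continuity in $q$, there are $\theta_n\in\Theta_\infty$ with $|\theta_n|\to\infty$ and $G_{\theta_n}\to G_{\theta_0}$. Then $P^N_{\theta_n}\to P^N_{\theta_0}$ in total variation. Hence
$$P^N_{\theta_0}(\theta_n\in C_N\text{ for infinitely many }n)\ge\limsup_nP^N_{\theta_0}(\theta_n\in C_N)\ge1-\alpha.\qquad\square$$

## 4. Analytic aspects of scattering at high contrast

A dilation changes $k$ but not $\mathsf A_{\mathcal D}$, so we assume $r_*=1$. For small $\rho$, the part of $\Omega_\rho$ in the slab $|z|<z_*$ is $\{r<1+\rho(\varphi,z)\}$. We write $W=k^2q$.

The plan is as follows. Shallow grooves in the cylinder trap whispering gallery modes of a large angular order $m$. Gratings separate these modes from the rest of the spectrum. Much smaller ripples then make each mode radiate a far field of our choice.

### 4.1. The far-field operator

A *density* is a finite complex measure on $\mathbb S^2$, and we identify functions with measures by means of the surface measure. Set
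$$[f,g]=\int_{\mathbb S^2}f(d)g(-d),\qquad g^\sharp(d)=\overline{g(-d)}.$$
We call $g$ *real* if $g^\sharp=g$. Real and imaginary parts of densities always refer to this conjugation. On real $L^2$ densities, $[\cdot,\cdot]$ is the $L^2$ inner product. We write $(b\otimes b)g=[b,g]b$, and define
$$Hg(x)=\frac{\sqrt k}{4\pi}\int_{\mathbb S^2}e^{ikx\cdot d}g(d),\qquad H^tf(d)=\frac{\sqrt k}{4\pi}\int e^{-ikx\cdot d}f(x)\,dx .$$
Then $[H^tf,g]=\int f\,Hg$, and $Hg$ is real-valued when $g$ is real.

Let $\Gamma$ be convolution with $\cos(k|x|)/(4\pi|x|)$. The outgoing free resolvent is $\Psi=\Gamma+iHH^t$. Define $u_g$ and $F$ by
$$u_g=Hg+\Psi(Wu_g),\qquad Fg=H^t(Wu_g).$$
Then $F\delta_d=\frac k{4\pi}u_q^\infty(\cdot,d)$, the form $[Fg,g']$ is symmetric, and
$$\operatorname{Im}[Fg,g^\sharp]=\|Fg\|_{L^2}^2+\int\operatorname{Im}W\,|u_g|^2.\tag{4.1}$$
If $q=q_\theta$ with $\theta\in\Theta_\infty$ and the right side vanishes, then $Wu_g=0$ and $Hg=u_g=0$ in $B$. Hence $g=0$.

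Let $D=|\mathcal D|$, and let $e_1,\dots,e_D$ be a basis of real densities supported in $\mathcal D$. We identify $\mathsf A_{\mathcal D}$ with $([Fe_\alpha,e_{\alpha'}])$. Reciprocal matrices then become complex symmetric matrices, which form a real space $\mathcal M$ of dimension $D(D+1)$. Admissible matrices become those with positive definite imaginary part.

For two potentials, the resolvent identity gives
$$[(F'-F)g,g']=\int(W'-W)\,u'_g\,u_{g'}.$$
Consider $q=q_11_{\Omega_\rho}+q_21_{B\setminus\Omega_\rho}$ with fixed passive $q_1,q_2$. Replacing $\rho$ by $\rho+\beta$ changes the operator $\Psi W$ on $C(\bar B)$ by $O(\|\beta\|_\infty)$, and the fields are $C^1$. Hence $\rho\mapsto\mathsf A_{\mathcal D}$ is $C^1$ in the supremum norm, with Taylor remainder $O(\|\beta\|_\infty^2)$ and derivative
$$d\mathsf A_{\mathcal D}[\beta]=k^2(q_1-q_2)\Big(\int_{\partial\Omega_*}\beta\,u_{e_\alpha}u_{e_{\alpha'}}\,\mathrm{Jac}\Big)_{\alpha,\alpha'}.\tag{4.2}$$
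Here the fields and the Jacobian of normal coordinates are evaluated on $\partial\Omega_\rho$.

### 4.2. Standing waves

For real $W$ it is convenient to use a self-adjoint problem. Take concentric balls $\mathfrak B_0\Subset\mathfrak B$ centered on the axis, such that $\mathfrak B_0$ contains the origin, $\bar B$ and $\{r\le2,\ |z|\le z_*\}$. Choose the radius $R_1$ of $\mathfrak B$ so that no spherical Neumann function $y_l$ vanishes at $kR_1$. Let $\Lambda$ multiply spherical harmonics of degree $l$ on $\partial\mathfrak B$ by $ky_l'(kR_1)/y_l(kR_1)=-l/R_1+O(1)$.

On $\mathcal H=H^1(\mathfrak B)$ define the real symmetric operator $P_W:\mathcal H\to\mathcal H^*$ by
$$\langle P_Wu,v\rangle=\int_{\mathfrak B}\big(\nabla u\cdot\nabla v-(k^2+W)uv\big)-\int_{\partial\mathfrak B}(\Lambda u)v .$$
It is Fredholm of index zero. Separation of variables shows that $P_0$ is invertible and that $P_0^{-1}f=\Gamma f$ for $f\in L^2$ compactly supported in $\mathfrak B$. Unmarked norms are those of $\mathcal H$, of $\mathcal H^*$, or of operators between them.

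Fix two concentric open shells $\mathcal A',\mathcal A\Subset\mathfrak B\setminus\overline{\mathfrak B_0}$ with disjoint closures, where $\mathcal A$ is the outer one. Let $\chi$ be a smooth function that rises from $0$ to $1$ within $\mathcal A$. Define
$$\mathcal T^tg=(\Delta+k^2)(\chi Hg)=P_0\big((1-\chi)Hg\big),\qquad[\mathcal Tu,g]=\langle\mathcal T^tg,u\rangle .$$
Then $\|\mathcal Tu\|_\infty\le C\|u\|_{L^2(\mathcal A)}$, and $\mathcal T\Gamma f=H^tf$ for $f$ supported in $\mathfrak B_0$.

Suppose that $W$ is real and supported in $\bar B$, and that $P_W$ is invertible. The equation $v_g=Hg+\Gamma(Wv_g)$ then has a unique solution. With $Kg:=H^t(Wv_g)$ we have
$$v_g=\chi Hg+P_W^{-1}\mathcal T^tg,\qquad K=\mathcal T(P_W^{-1}-P_0^{-1})\mathcal T^t.\tag{4.3}$$
The operator $K$ is real and symmetric, hence self-adjoint on $L^2(\mathbb S^2)$. Since $\Psi=\Gamma+iHH^t$,
$$u_g=v_{g+iFg},\qquad F=K(I+iF).\tag{4.4}$$

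The next lemma reduces the matching of a far-field matrix to linear conditions on $K$. No bound on $K$ is needed.

**Lemma 4.1.** *Let $T$ be admissible. There are densities $g_1,\dots,g_D$, whose real and imaginary parts form a basis of a real space $E$ of dimension $2D$, and a symmetric linear map $K_*$ from $E$ to the real spherical polynomials, with the following property. If $W$ is as above and $\tilde K=K|_E-K_*:E\to C(\mathbb S^2)$, then*
$$\mathsf A_{\mathcal D}-T=\big([\tilde Kg_\alpha,g_{\alpha'}]\big)+O(\|\tilde K\|^2),\qquad u_{e_\alpha}=v_{g_\alpha+i\xi_\alpha},\quad\|\xi_\alpha\|_{L^2}=O(\|\tilde K\|).$$
*The constants do not depend on $W$.*

*Proof.* Write $T=T'+iT''$ with $T',T''$ real symmetric and $T''>0$. There are real spherical polynomials $f'_\alpha,f''_\alpha$ such that
$$[f'_\alpha+if''_\alpha,e_{\alpha'}]=T_{\alpha\alpha'},\qquad[f'_\alpha,f''_{\alpha'}]=0,\qquad[f'_\alpha,f'_{\alpha'}]=[f''_\alpha,f''_{\alpha'}]=\tfrac12T''_{\alpha\alpha'}.$$
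Indeed, first take polynomials of very small $L^2$ norm with the required values on $\mathcal D$. Then add polynomials that vanish on $\mathcal D$, are orthogonal to the first ones, and have the missing positive definite Gram matrix.

Put $f_\alpha=f'_\alpha+if''_\alpha$ and $g_\alpha=e_\alpha+if_\alpha$. The densities $e_\alpha-f''_\alpha$ and $f'_\alpha$ are linearly independent. Define
$$K_*(e_\alpha-f''_\alpha)=f'_\alpha,\qquad K_*f'_\alpha=f''_\alpha .$$
The identities above show that $K_*$ is symmetric, and $K_*g_\alpha=f_\alpha$.

Let $\xi_\alpha=Fe_\alpha-f_\alpha$. By (4.4), $(I-iK)\xi_\alpha=\tilde Kg_\alpha$, so $\|\xi_\alpha\|_{L^2}\le\|\tilde Kg_\alpha\|_{L^2}$. Since $e_{\alpha'}=(I-iK)g_{\alpha'}+i\tilde Kg_{\alpha'}$, we obtain
$$[\xi_\alpha,e_{\alpha'}]=[\tilde Kg_\alpha,g_{\alpha'}]+i[\xi_\alpha,\tilde Kg_{\alpha'}].\qquad\square$$

We also record two estimates for multiplication by $M=\lambda(1_{\Omega_{\rho+\beta}}-1_{\Omega_\rho})$:
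$$\|M\|\le C\lambda\|\beta\|_\infty,\qquad\Big|\langle Mu,v\rangle-\lambda\int_{r=1}\beta uv\Big|\le C\lambda\|\beta\|_\infty^{3/2}\|u\|\|v\|.\tag{4.5}$$
In the second one, $\beta$ is supported in a part of the cylinder where $\rho=0$. Both follow from the embedding $H^1\subset C^{1/2}$ on normal segments.

### 4.3. Resonators

For the rest of this section, fix $p\in\mathbb N$ and a smooth domain $\Omega_0=\Omega_{\rho_0}$ of the following kind. There are disjoint closed intervals $I_1,\dots,I_p\subset(-z_*,z_*)$ of length $\ell$, with concentric closed subintervals $I_i'$ of length $3\ell/4$. Over each $I_i$, the function $\rho_0$ is a translate of one function of $z$. It vanishes on $I'_i$ and is negative on $I_i\setminus I'_i$.

We call $\mathcal C_i=\{r<2,\ z\in\operatorname{int}I_i\}$ a *cell*. In the middle third of $I'_i$ we fix an open band $\Sigma_i\subset\{r=1\}$ and a smooth function $0\le a_i(z)\not\equiv0$ whose support misses $\overline{\Sigma_i}$. We also fix a rotation-invariant cutoff $\zeta_i\in C_c^\infty(\mathcal C_i)$ equal to $1$ near $\{r\le3/2,\ z\in I'_i\}$. These choices are the same in all cells, up to translation.

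Let $m$ be a large integer. A quantity is *tempered* if it is $O(m^C)$ for some $C$, and *negligible* if it is $O(m^{-C})$ for every $C$. We shall choose several large exponents in succession. The notation $x\lesssim y$ means $x\le m^Cy$, where $C$ is independent of the exponent being chosen and of later ones. The same convention applies to $O(m^Cy)$.

The *orders* of a function are the $j$ for which $e^{ij\varphi}$ occurs in its Fourier series. Let $j_{m,1}$ be the first positive zero of the Bessel function $J_m$. By [DLMF, §10.21(vii)],
$$j_{m,1}=m+c_0m^{1/3}+O(m^{-1/3}),\qquad\text{so that}\quad j_{m,1}-j_{m-1,1}\to1.\tag{4.6}$$
In particular, $\cos(2j_{m-1,1})$ does not tend to zero. From now on, $m$ runs through an infinite set on which $|\cos(2j_{m-1,1})|\ge c>0$.

**Lemma 4.2.** *There is $\lambda_m=j_{m-1,1}^2+O(1)$ such that the Dirichlet realization of $-\Delta-k^2-\lambda_m1_{\Omega_0}$ in $\mathcal C_i$, restricted to order $m$, has lowest eigenvalue $0$ and second eigenvalue at least $c>0$. Its positive ground state $Z(r,z)$, normalized in $L^2(r\,dr\,dz)$, satisfies $Z(1,z)\ge cm^{-1/2}$ on the middle third of $I_i'$.*

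The proof is in Appendix A. We shall also use a standard decay estimate.

**Lemma 4.3.** *Let $0\le W\le2m^2$. Let $u\in H_0^1(\mathcal C_i)$ have only orders $|j|\ge n$ and solve $(-\Delta-k^2-W)u=f$. Let $\mathcal U'\Subset\mathcal U$ be fixed rotation-invariant open subsets of $\mathbb R^3$ such that $n^2/r^2-k^2-W\ge cm^2$ in $\mathcal U\cap\mathcal C_i$. Then, for every $A$,*
$$\|u\|_{H^1(\mathcal U'\cap\mathcal C_i)}\le C_A\big(m^{-A}\|u\|_{L^2}+\|f\|_{L^2(\mathcal U\cap\mathcal C_i)}\big).$$

*Proof.* We may take $u$ real. For rotation-invariant $\zeta\in C_c^\infty(\mathcal U)$,
$$cm^2\|\zeta u\|_{L^2}^2\le\int|\nabla(\zeta u)|^2-(k^2+W)\zeta^2u^2=\int|\nabla\zeta|^2u^2+\zeta^2fu .$$
Iterate this with nested cutoffs, and use the identity once more to bound the gradient. □

Suppose that $W=\lambda1_{\Omega_0}$ with $\lambda/m^2\to1$. Then the hypothesis holds with $n=m$ near the part of $\overline{\mathcal C_i}$ where $\zeta_i\ne1$, because points of $\Omega_0$ there have $r\le1-c$. Consequently, solutions with sources near $\{r=1,\ z\in I_i'\}$ can be multiplied by $\zeta_i$ at the cost of a negligible relative error.

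Each cell thus carries a quasimode, but unknown modes of the whole body might resonate at the same $\lambda$. The next proposition removes this possibility. Its key point is that, to first order, a grating $\cos2m\varphi$ does not couple two orders of modulus less than $m$.

**Proposition 4.4.** *Let $A_0$ be large and $\gamma=m^{-A_0}$. For large $m$ there are $\lambda=\lambda_m+O(\gamma)$ and $s=O(\gamma)$ with the following property. Let*
$$\rho_1=\rho_0+\beta_1+y,\qquad\beta_1=s\sum_ia_i(z)\cos2m\varphi,$$
*where $y$ vanishes over the cells and $\|y\|_\infty\le m\gamma^2$. Let $P'=P_W$ with $W=\lambda1_{\Omega_{\rho_1}}$. Then there are real, $L^2$-normalized functions $w_i$, compactly supported in $\mathcal C_i$ and tempered in $\mathcal H$, such that:*

(i) *$P'w_i$ is negligible, and all orders of $w_i$ are odd multiples of $m$;*

(ii) *on $\Sigma_i$ we have $w_i=\varpi_i\cos m\varphi$, where $\varpi_i\ge cm^{-1/2}$ and $\varpi_i$ is tempered in every $C^\nu$;*

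(iii) *with $\mathcal W=\sum_i\langle w_i,\cdot\rangle w_i$, the operator $P'+\mathcal W$ has a tempered inverse $R$.*

*Proof.* **Choice of $\lambda$.** The operator $1_{\Omega_0}\Gamma1_{\Omega_0}$ is self-adjoint and Hilbert-Schmidt. It therefore has $O(m^4)$ eigenvalues $\mu$ with $|\mu|\ge1/(2\lambda_m)$. Hence we can choose $\lambda\in[\lambda_m-2\gamma,\lambda_m-\gamma]$ with $|1-\lambda\mu|\ge m^{-C}\gamma$ for all its eigenvalues. For $P=P_0-\lambda1_{\Omega_0}$ this gives
$$\|P^{-1}\|\lesssim\gamma^{-1}.\tag{4.7}$$

**Choice of $s$.** Let $L$ be the Dirichlet realization of $-\Delta-k^2-\lambda1_{\Omega_{\rho_0+\beta_1}}$ in $\mathcal C_i$. It commutes with $\varphi\mapsto\varphi+\pi/m$ and with $\varphi\mapsto-\varphi$. We restrict it to functions whose orders are odd multiples of $m$, and split these into even and odd functions of $\varphi$.

For $s=0$ and $\lambda=\lambda_m$, the two parts have the simple ground states $\pi^{-1/2}Z\cos m\varphi$ and $\pi^{-1/2}Z\sin m\varphi$, with spectral gaps at least $c$. By (4.5) and first order perturbation theory for forms, the two lowest eigenvalues for $s=O(\gamma)$ are
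$$E_\pm=c_1(\lambda_m-\lambda)\mp c_2s+O(m^C\gamma^{3/2}),$$
where
$$c_1=\int_{\Omega_0}Z^2\,r\,dr\,dz,\qquad c_2=\frac\lambda2\int a_iZ(1,z)^2dz .$$
Lemma 4.2 gives $c_2\ge c$. The eigenvalue equation gives $\lambda_mc_1\ge m^2/4-k^2$, so $c_1\ge1/8$.

Choose $s=O(\gamma)$ with $E_+=0$, and let $w$ be the normalized null vector. The rest of the spectrum of the restricted operator is then at least $\gamma/8$. Let $w_i$ be the normalization of $\zeta_iw$. Lemma 4.3 gives (i).

Perturbation theory also gives $w=\pi^{-1/2}Z\cos m\varphi+O(m^C\gamma)$ in $H^1$. By local $W^{2,6}$ estimates, the same holds in $C^1$ near $\overline{\Sigma_i}$. In that region $\partial_\varphi$ and $\partial_z$ commute with $L$, so all tangential derivatives of $w$ are tempered. By symmetry, $w$ vanishes wherever $\cos m\varphi=0$. Together with Lemma 4.2, these facts give (ii).

**Proof of (iii).** Write $\tilde P=P'+\mathcal W=P-M-M'+\mathcal W$, where $M$ comes from $\beta_1$ and $M'$ from $y$. Let $Q_0$ project onto the odd multiples of $m$, let $Q_-$ project onto the orders $|j|<m$, and let $Q_+=I-Q_0-Q_-$. Then $M$ commutes with $Q_0$, and (4.5) gives
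$$\|M\|\lesssim\gamma,\qquad\|Q_-MQ_-\|\lesssim\gamma^{3/2},\qquad\|M'\|\lesssim\gamma^2.\tag{4.8}$$
The middle bound holds because a product of two functions in the range of $Q_-$ is orthogonal to $\cos2m\varphi$.

Let $g\in\mathcal H^*$ be supported in $\{|r-1|\le|s|,\ z\in\bigcup_i\operatorname{supp}a_i\}$. The following equations can be solved linearly in $g$, up to errors negligible relative to $\|g\|$.

(a) If $g=Q_+g$, then $Pu_+=g$, with $u_+=Q_+u_+$ supported in the cells and $\|u_+\|\lesssim\|g\|$.

(b) If $g=Q_0g$, then $\tilde Pu_0=g$, with $\|u_0\|\lesssim\gamma^{-1}\|g\|$.

For (a), note that $\lambda\le\lambda_m$, so the Dirichlet realization of $P$ in a cell is at least $(j^2-m^2)/4\ge m/2$ on orders $|j|>m$. For (b), the restricted operator $L+\langle w,\cdot\rangle w$ is at least $\gamma/8$. In both cases we solve in each cell, multiply by $\zeta_i$ and apply Lemma 4.3.

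Now let $\|f\|=1$ and $u=P^{-1}f$. Given $v\in\mathcal H$, apply (a) to $g=Q_+Mv$. Up to negligible terms,
$$|\langle MQ_+u,v\rangle|=|\langle Pu_+,u\rangle|=|\langle f,u_+\rangle|\lesssim\gamma\|v\| .$$
Combining this with (4.7) and (4.8), we obtain
$$(M+M')u=g_0+g_++O(m^C\gamma^{1/2}),\qquad g_0=MQ_0u,\quad g_+=Q_+MQ_-u,$$
where $\|g_0\|+\|g_+\|\lesssim1$. Let $u_0$ and $u_+$ correspond to $g_0$ and $g_+$ by (b) and (a). We have $M'u_+=\mathcal Wu_+=0$ and $\|Mu_+\|\lesssim\gamma$. Moreover, $\tilde P\mathcal Wu-\mathcal Wu$ is negligible by (i). Therefore
$$\tilde P(u-\mathcal Wu+u_0+u_+)=f+O(m^C\gamma^{1/2}).$$
For large $A_0$, a Neumann series gives a right inverse of norm $\lesssim\gamma^{-1}$. Since $\tilde P$ is Fredholm of index zero, it is the inverse. □

### 4.4. Sources with a prescribed far field

Fix $A_0$ and the objects of Proposition 4.4. Call an $m$-dependent density $b$ *attainable* if $b=\mathcal Tu$ for a real tempered $u\in\mathcal H$ with $P_0u$ supported in $\overline{\mathfrak B_0}$. Linear combinations of attainable densities with real tempered coefficients are attainable.

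There are two basic examples. By the Funk-Hecke formula, each real spherical polynomial equals $H^tf=\mathcal T\Gamma f$ for a real $f$ supported near the origin, so it is attainable. Next, put
$$K'=\mathcal T(R-P_0^{-1})\mathcal T^t.\tag{4.9}$$
Then $K'g$ is attainable for each fixed real density $g$, because $P_0(R-P_0^{-1})=(\lambda1_{\Omega_{\rho_1}}-\mathcal W)R$.

We regard a function $h$ on $\Sigma_i$ as the functional $v\mapsto\int_{\Sigma_i}hv$.

**Proposition 4.5.** *Let $b$ be attainable, $A>0$ and $1\le i\le p$. There is a real $h^0\in C_c^\infty(\Sigma_i)$, tempered in every $C^\nu$ and with orders $|j|\le m^{1/8}$, such that $h=2h^0\cos^2m\varphi$ satisfies*
$$\|\mathcal TRh-b\|_\infty+\sum_{l\ne i}\|Rh\|_{L^2(\Sigma_l)}\le m^{-A}\quad\text{for large }m.$$

*Proof.* **The exterior field.** Write $b=\mathcal Tu$, and multiply $u$ by a cutoff that rises from $0$ to $1$ within $\mathcal A'$. This gives $b=\mathcal T\Gamma f$, where $f\in L^2(\mathcal A')$ is tempered and $\Gamma f=0$ in $\mathfrak B_0$.

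Fix a smaller band $\Sigma'\Subset\Sigma_i$ and a radial segment from the axis through $\Sigma'$ to $\mathcal A'$. Let $\mathcal O$ be a thin connected neighborhood of the union of this segment and $\overline{\mathcal A'}$. Choose it disjoint from $\mathcal A$ and from an open neighborhood $\mathcal N\subset\mathfrak B_0$ of $\partial\Omega_0\setminus\Sigma'$. Fix a ball $\mathcal O_0\Subset\mathcal O\cap\Omega_0$. None of these sets depends on $m$.

By propagation of smallness [ARRV09, Theorem 5.1], there is $\vartheta\in(0,1)$ such that every solution of $(\Delta+k^2)v=0$ in $\mathcal O$ satisfies
$$\|v\|_{L^2(\mathcal A')}\le C\|v\|_{L^2(\mathcal O_0)}^\vartheta\|v\|_{L^2(\mathcal O)}^{1-\vartheta}.$$
Apply this to $\Gamma g$ with $g\in L^2(\mathcal N\cup\mathcal A)$. For $0<\epsilon<1$, Young's inequality gives
$$|\langle g,\Gamma f\rangle|\le\|f\|_{L^2}\big(\epsilon\|g\|_{L^2}+C\epsilon^{-1/\vartheta}\|\Gamma g\|_{L^2(\mathcal O_0)}\big).$$
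By the Hahn-Banach theorem there is a real $f_0\in L^2(\mathcal O_0)$ such that $v=\Gamma f_0$ satisfies
$$\|v-\Gamma f\|_{L^2(\mathcal N\cup\mathcal A)}\le\epsilon\|f\|_{L^2},\qquad\|f_0\|_{L^2}\le C\epsilon^{-1/\vartheta}\|f\|_{L^2}.$$
We take $\epsilon$ to be a large negative power of $m$, so $f_0$ is tempered.

Fix $\psi$ with $1-\psi\in C_c^\infty(\mathcal N)$ and $\psi=0$ near $\partial\Omega_0\setminus\Sigma'$. By interior estimates, $(\Delta+k^2)(\psi v)=O(\epsilon\|f\|_{L^2})$ outside $\Omega_0$. The trace $v_0$ of $\psi v$ on $\partial\Omega_0$ is supported in $\Sigma'$. Outside $\Omega_0$ we have $\|\psi v\|_{C^\nu}\le C_\nu\|f_0\|_{L^2}$ for every $\nu$. Thus the frequencies of $v_0$ above $m^{1/8}$ are negligible.

**The interior field.** Put $\kappa=(k^2+\lambda)^{1/2}=j_{m-1,1}+O(1/m)$, so that $|\cos2\kappa|\ge c$. For $j^2\le\kappa$, Hankel's approximation with its error bound [DLMF, §10.17(iv)] reads
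$$J_j(\kappa)=\sqrt{\frac2{\pi\kappa}}\Big(\cos\big(\kappa-\tfrac{j\pi}2-\tfrac\pi4\big)+O\big(\tfrac{1+j^2}\kappa\big)\Big).$$
Since $|\cos(\kappa-\frac\pi4)\sin(\kappa-\frac\pi4)|=\frac12|\cos2\kappa|$, we get $|J_j(\kappa)|\ge cm^{-1/2}$ for $|j|\le m^{1/8}$.

For complex $|\xi|\le3m^{1/8}$ we have $\kappa_\xi:=(\kappa^2-\xi^2)^{1/2}=\kappa+O(m^{-3/4})$. Because $|J_j'(x)|\le e^{|\operatorname{Im}x|}$, the same lower bound holds for $J_j(\kappa_\xi)$, with a smaller $c$. Let $\psi_0\in C_c^\infty(-2,2)$ be even and equal to $1$ on $[-1,1]$, and let $\hat v_0(j,\xi)$ be the Fourier coefficients of $v_0$. For $r\le1$ define
$$v^{\rm in}=\sum_{|j|\le m^{1/8}}\int\psi_0(m^{-1/8}\xi)\,\frac{J_j(\kappa_\xi r)}{J_j(\kappa_\xi)}\,\hat v_0(j,\xi)\,e^{ij\varphi+i\xi z}\,d\xi .$$
This real function solves $(\Delta+\kappa^2)v^{\rm in}=0$, has tempered derivatives, and has trace $v_0$ up to a negligible error.

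By Cauchy's estimates, the $n$-th $\xi$-derivative of the multiplier is $O(m^{C-n/8})$, with $C$ independent of $n$. The same holds after one spatial derivative. Integration by parts in $\xi$ shows that $v^{\rm in}$ and its gradient are negligible at any fixed $z$-distance from $\Sigma'$.

**Gluing.** Cut $v^{\rm in}$ off in $z$ within the slab of $\Sigma_i$, correct its trace by a negligible function, and extend it by zero to the rest of $\Omega_0$. Together with $\psi v$ outside $\Omega_0$, this defines $U\in\mathcal H$. The function $U$ vanishes near the set where $\Omega_0$ and $\Omega_{\rho_1}$ differ, and on $\Sigma_l$ for $l\ne i$. In each cell, its part with orders $|j|\ge m$ is negligible, so $\mathcal WU$ is negligible.

Let $h^0$ be the interior minus the exterior radial derivative of the two smooth pieces on $\Sigma_i$, truncated to $|j|\le m^{1/8}$. Up to negligible terms,
$$(P'+\mathcal W)U=h^0+O(\epsilon\|f\|_{L^2}),\qquad\mathcal TU=b+O(\epsilon\|f\|_{L^2}).$$
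The tempered bounds on $R$ and $f$ do not depend on $\epsilon$. For a sufficiently high power $\epsilon$ of $1/m$, the required estimate therefore holds for $h^0$, with $m^{-A}/2$ on the right.

It remains to consider $h-h^0=h^0\cos2m\varphi$, whose orders lie within $m^{1/8}$ of $\pm2m$. For these orders, the hypothesis of Lemma 4.3 with $W=\lambda1_{\Omega_0}$ holds in the whole cell. The Dirichlet solution with this source is therefore negligible away from $\overline{\Sigma_i}$. Cut it off in a rotation-invariant neighborhood of $\overline{\Sigma_i}$ that misses the grating. The operator $P'+\mathcal W$ acts on the result as $P$ does. Hence $R(h-h^0)$ is negligible outside $\mathcal C_i$, which completes the proof. □

## 5. Proof of the main theorem

*Proof of Theorem 2.2.* Let $T_n(\rho)$ denote the $n$-th target, that is, either $T_n$ or $\mathsf A_{\mathcal D_n}(q_{\theta_n})$ computed with $\Omega_\rho$. It is admissible and depends on $\rho$ in a $C^1$ way. Once $t_n$ and $\eta_n$ have been chosen, set
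$$\Phi_n(\rho)=\mathsf A_{\mathcal D_n}(t_n1_{\Omega_\rho}+i\eta_n1_B)-T_n(\rho).$$
We construct inductively $t_n\ge n$, $0\le\eta_n<1/n$, a smooth function $\rho^{(n)}$, an open interval $\mathcal J_n\subset(-z_*,z_*)$ and a finite-dimensional space $\mathcal Y_n\subset C^\infty(\partial\Omega_*)$ with three properties:

1. $(\Phi_1,\dots,\Phi_n)$ vanishes at $\rho^{(n)}$.
2. Its derivative at $\rho^{(n)}$ maps $\mathcal Y_n$ bijectively onto the product of the spaces of reciprocal matrices.
3. The function $\rho^{(n)}$ and all elements of $\mathcal Y_n$ vanish over $\mathcal J_n$.

We start with $\rho^{(0)}=0$ and $\mathcal Y_0=\{0\}$. We shall see that $\rho^{(n)}-\rho^{(n-1)}$ can be made arbitrarily small in any prescribed $C^\nu$. We can thus make $\rho^{(n)}$ converge in $C^\infty$ to a function $\rho$ in the given neighborhood. By continuity $\Phi_n(\rho)=0$ for all $n$, which is the theorem.

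For the induction step, write $\Phi=(\Phi_1,\dots,\Phi_{n-1})$, $\mathcal Y=\mathcal Y_{n-1}$ and $\mathcal D=\mathcal D_n$. The implicit function theorem gives a continuous map $\rho\mapsto y(\rho)\in\mathcal Y$, defined near $\rho^{(n-1)}$ in the supremum norm, such that
$$\Phi(\rho+y(\rho))=0,\qquad\|y(\rho)\|_{C^\nu}\le C|\Phi(\rho)|.\tag{5.1}$$
In this neighborhood $d\Phi|_{\mathcal Y}$ has a uniformly bounded inverse. We call $\rho+y(\rho)$ the *correction* of $\rho$. It does not alter $\rho$ over $\mathcal J_{n-1}$.

**Step 1: grooves and gratings.** Put $p_0=D(D+1)$ and $p=p_0+4D$. Reserve one half of $\mathcal J_{n-1}$ as $\mathcal J_n$. In the other half, add to $\rho^{(n-1)}$ a small function of $z$ that produces $p$ cells. Let $\rho_0$ be the correction of the result. It stays fixed while $m\to\infty$.

Apply Proposition 4.4 with $A_0>\nu$ large. The fields entering $d\Phi(\rho_0)$ through (4.2) do not depend on $m$. They are smooth in $\varphi$ on the flat parts of the cells, since their equations are rotation-invariant near these parts. Hence $d\Phi(\rho_0)[\beta_1]$ is negligible, and $\Phi(\rho_0+\beta_1)=O(\gamma^2)$. By (5.1) we may take $\rho_1$ to be the correction of $\rho_0+\beta_1$. Then $\rho_1\to\rho_0$ in $C^\nu$. We set $t_n=\lambda/k^2$.

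**Step 2: the required far fields.** Apply Lemma 4.1 to $T=T_n(\rho_0)$. The map $b\mapsto([b,g_\alpha])_\alpha$ sends the real spherical polynomials onto $\mathbb C^D$, because the real and imaginary parts of the $g_\alpha$ are independent. We can therefore fix real polynomials $b_1,\dots,b_{p_0}$ such that the matrices
$$L_i=\big([b_i,g_\alpha][b_i,g_{\alpha'}]\big)_{\alpha,\alpha'}$$
form a real basis of $\mathcal M$.

With $K'$ from (4.9), consider the real symmetric map $K_\flat=K_*-K'-\sum_{i\le p_0}b_i\otimes b_i$ on $E$. Let $\{x_l\}_{l\le2D}$ be a basis of $E$, and let $\pi_l$ be real polynomials with $[\pi_l,x_{l'}]=\delta_{ll'}$. Put
$$\pi'_l=K_\flat x_l-\tfrac12\sum_{l'}[K_\flat x_l,x_{l'}]\pi_{l'} .$$
Evaluation on the basis shows that, on $E$,
$$K_\flat=\tfrac12\sum_l\big((\pi_l+\pi'_l)\otimes(\pi_l+\pi'_l)-(\pi_l-\pi'_l)\otimes(\pi_l-\pi'_l)\big).$$
The $4D$ densities $\pi_l\pm\pi_l'$ are attainable. Name them $b_{p_0+1},\dots,b_p$, and let $\sigma_i=\pm\frac12$ be their coefficients. We keep $\sigma=(\sigma_1,\dots,\sigma_{p_0})\in[\frac12,\frac32]^{p_0}$ as a parameter. Then
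$$K'+\sum_{i\le p}\sigma_i\,b_i\otimes b_i=K_*+\sum_{i\le p_0}(\sigma_i-1)\,b_i\otimes b_i\quad\text{on }E.\tag{5.2}$$
All estimates below are uniform in $\sigma$.

Choose $A$ so large that $m^{-A}(1+\max_i\|b_i\|_\infty)^2\to0$. Apply Proposition 4.5 to $b_i$ on $\Sigma_i$, successively for $i=1,\dots,p$. Each time, choose the accuracy after the earlier sources are known. We obtain tempered sources $h_i$ such that $U_i=Rh_i$ satisfies
$$\|\mathcal TU_i-b_i\|_\infty\le m^{-A},\qquad|\langle h_l,U_i\rangle|\le m^{-A}\quad(l\ne i).\tag{5.3}$$
The second bound holds for $l<i$ by the choice of accuracy, and for $l>i$ by the symmetry of $R$.

**Step 3: ripples.** Let $\tau=m^{-A_*}$ with $A_*$ large. Fix smooth functions $0\le\omega_i(z)\not\equiv0$ supported in $\Sigma_i$. By Proposition 4.4(ii),
$$V_i=\frac{h_i}{\lambda w_i}=\frac{2h_i^0\cos m\varphi}{\lambda\varpi_i}$$
belongs to $C_c^\infty(\Sigma_i)$ and is tempered in $C^\nu$. For $|s_i|\le\tau^{4/3}$, let $\rho_2$ be the correction of
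$$\rho_1+\sum_i(\tau V_i+s_i\omega_i).$$
Then $\|\rho_2-\rho_1\|_{C^\nu}\lesssim\tau$. Write $P''=P'-M$ for the operator with potential $\lambda1_{\Omega_{\rho_2}}$. By (4.5),
$$\|M\|\lesssim\tau,\qquad Mw_i=\tau h_i+O(m^C\tau^{4/3}),\qquad\langle Mw_i,w_l\rangle=0\quad(l\ne i).\tag{5.4}$$

No order of $h_i$ is an odd multiple of $m$, so $\langle h_i,w_i\rangle=0$. Using (4.5) again,
$$\langle Mw_i,w_i\rangle=s_i\,\lambda\int_{\Sigma_i}\omega_iw_i^2+O(m^C\tau^{3/2}),\qquad\lambda\int_{\Sigma_i}\omega_iw_i^2\ge c.$$
The quantity $\langle Mw_i,w_i\rangle$ depends on $s_i$ but not on the other $s_l$. It is continuous in $s_i$. It is also strictly increasing, since by unique continuation $w_i$ vanishes on no open set near $\Sigma_i$. We can therefore choose $s_i$, continuously in $\sigma$, so that
$$\langle Mw_i,w_i\rangle=-\tau^2\big(\sigma_i^{-1}+\langle h_i,U_i\rangle\big).\tag{5.5}$$

Let $R''=(P''+\mathcal W)^{-1}=R+RMR+RMRMR+O(m^C\tau^3)$. Recall that $Rw_i-w_i$ is negligible and that $\mathcal Tw_i=0$. For large $A_*$, (5.3)–(5.5) give
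$$R''w_i=w_i+O(m^C\tau),\qquad\mathcal TR''w_i=\tau\big(b_i+O(m^{-A})\big),$$
$$\mathsf S_{il}:=\delta_{il}-\langle w_i,R''w_l\rangle=\tau^2\big(\sigma_i^{-1}\delta_{il}+O(m^{-A})\big).$$
The matrix $\mathsf S$ is invertible. Hence $P''$ is invertible, and
$$(P'')^{-1}=R''+\sum_{i,l}(\mathsf S^{-1})_{il}\,\langle\,\cdot\,,R''w_l\rangle\,R''w_i .$$
Inserting this into (4.3), we obtain
$$K=K'+\sum_i\sigma_i\,b_i\otimes b_i+o(1),\tag{5.6}$$
$$v_g=\tau^{-1}\sum_i\big(\sigma_i[b_i,g]+o(1)\big)w_i+O(m^C).\tag{5.7}$$
Formula (5.6) holds in the norm of operators from densities to $C(\mathbb S^2)$. Formula (5.7) holds in $\mathcal H$, uniformly for $g$ of bounded total variation.

**Step 4: exact matching.** Take $\eta_n=0$ for the moment. We have $T_n(\rho_2)=T+o(1)$. By (5.2), (5.6) and Lemma 4.1,
$$\Phi_n(\rho_2)=\sum_{i\le p_0}(\sigma_i-1)L_i+O\Big(\sum_{i\le p_0}|\sigma_i-1|^2\Big)+o(1).$$
The left side is continuous in $\sigma$, and the $L_i$ form a basis of $\mathcal M$. Brouwer's theorem gives a zero with $\sigma_i=1+o(1)$ for $i\le p_0$. Let $\rho^{(n)}$ be the corresponding $\rho_2$. This proves property 1.

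**Step 5: transversality.** Put $\mathcal Y_n=\mathcal Y\oplus\operatorname{span}\{\omega_i:i\le p_0\}$. Property 3 is then clear. By Lemma 4.1, $u_{e_\alpha}=v_{g_\alpha+i\xi_\alpha}$ with $\xi_\alpha\to0$ in $L^2$. The polynomials $b_i$ with $i\le p_0$ are fixed, so (4.2) and (5.7) give
$$d\Phi_n[\omega_i]=\tau^{-2}\Big(\lambda\int_{\Sigma_i}\omega_iw_i^2\Big)\big(L_i+o(1)\big),\qquad i\le p_0 .$$
Elements of $\mathcal Y$ vanish over the cells, so only the last term of (5.7) contributes to $d\Phi_n|_{\mathcal Y}$. Thus $\|d\Phi_n|_{\mathcal Y}\|\lesssim1$. Moreover, $d\Phi[\omega_i]$ and $(d\Phi|_{\mathcal Y})^{-1}$ are bounded. For large $A_*$, the displayed terms dominate the Schur complement of the block $d\Phi|_{\mathcal Y}$ in $d(\Phi,\Phi_n)|_{\mathcal Y_n}$. That complement is therefore invertible, which proves property 2.

Now fix $m$ large. If $\eta_n>0$ was prescribed, take it very small and restore property 1 by the implicit function theorem in $\mathcal Y_n$. Properties 2 and 3 persist. All changes made in this induction step are arbitrarily small in $C^\nu$, and the proof is complete. □

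## Appendix A. The ground state of a cell

*Proof of Lemma 4.2.* We drop the index $i$. Consider the radial form
$$\mathfrak q_\lambda(X)=\int_0^2\Big(X'^2+\big(m^2r^{-2}-k^2-\lambda1_{r<1}\big)X^2\Big)r\,dr,\qquad X(2)=0,$$
on $L^2(r\,dr)$, with eigenvalues $\mu_1(\lambda)<\mu_2(\lambda)<\cdots$. All norms below are $L^2$ norms.

**Location of $\lambda_m$.** Put $\kappa_0=j_{m-1,1}$. Consider the function equal to $J_m(\kappa_0r)/J_m(\kappa_0)$ for $r\le1$ and to $r^{-m}$ for $r\ge1$. It is positive. It is also $C^1$, because $xJ_m'(x)+mJ_m(x)=xJ_{m-1}(x)$. It solves the radial equation for $\lambda=\kappa_0^2$ with eigenvalue $-k^2$. Positivity gives $\mu_1(\kappa_0^2)\ge-k^2$, and a cutoff near $r=2$ gives $\mu_1(\kappa_0^2)\le-k^2+o(1)$.

The function $\mu_1$ is concave, and $\mu_1(0)\ge m^2/4-k^2$. By (4.6), its difference quotients between $\kappa_0^2$ and any other $\lambda>0$ are at most $-1/5$ for large $m$.

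The form of the cell is at least $\int_I\mathfrak q_\lambda(Z(\cdot,z))\,dz+\|\partial_zZ\|^2$, with equality for $Z$ supported over $I'$. Its lowest eigenvalue therefore lies between $\mu_1+\pi^2/\ell^2$ and $\mu_1+16\pi^2/(9\ell^2)$. Hence it vanishes at some $\lambda_m=\kappa_0^2+O(1)$. We fix $\lambda=\lambda_m$ and note that
$$-\frac{16\pi^2}{9\ell^2}\le\mu_1\le-\frac{\pi^2}{\ell^2}.$$

**The gap.** If $X(1)=0$, then (4.6) gives
$$\mathfrak q_\lambda(X)\ge\min\big(j_{m,1}^2-\lambda-k^2,\ m^2/4-k^2\big)\|X\|^2\ge m\|X\|^2.\tag{A.1}$$
Thus $\mu_2\ge m$. The second eigenvalue of the cell is at least $\min(\mu_1+4\pi^2/\ell^2,\mu_2)\ge2\pi^2/\ell^2$.

**The trace.** Let $X_1>0$ be the normalized radial ground state, and fix a bump function $\phi$ supported near $1$ with $\phi(1)=1$. Applying (A.1) to $X_1-X_1(1)\phi$ yields
$$m\|X_1-X_1(1)\phi\|^2\le C+Cm^2X_1(1)^2 .$$
Hence $X_1(1)\ge cm^{-1/2}$.

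Expand $Z=\sum_lX_l(r)Z_l(z)$ in radial eigenfunctions. The form of the cell vanishes at $Z$, so
$$\sum_{l\ge2}\|Z_l\|^2=O(1/m),\qquad\|Z_1'\|^2\le\frac{16\pi^2}{9\ell^2}.$$
Each component of $I\setminus I'$ has length $\ell/8$, and $Z_1$ vanishes at its outer end. Poincaré's inequality gives $\int_{I\setminus I'}Z_1^2\le1/9$, and so $\int_{I'}Z_1^2\ge1/2$.

On $I'$ we have $Z_l''=\mu_lZ_l$. Thus $Z_1$ is positive and concave there, and $Z_1\ge c$ on the middle third. For $l\ge2$ we have $|Z_l(z)|\le Ce^{-c\sqrt{\mu_l}}\|Z_l\|$ on the middle third. Since $\mu_l\ge m$, the sum over $l\ge2$ is negligible there in the radial form norm, and hence at $r=1$. Therefore $Z(1,z)\ge cm^{-1/2}$. □
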